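# THE VISCOSITY INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHM WITH DIMINISHING STEP SIZES FOR HÖLDER-TYPE PSEUDOMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yajai, Das, Yajai and Cholamjiak proved strong convergence of a viscosity inertial subgradient extragradient algorithm for solvable equilibrium problems with a pseudomonotone, weakly upper semicontinuous, Lipschitz-type bifunction. Their proof needs step sizes bounded away from zero. We show that the same algorithm converges strongly with prescribed step sizes $b_k\to0$ and under a Hölder-type condition of any order $\nu\in(0,1]$. It suffices that the viscosity weights satisfy $\sum d_k=\infty$, $d_k=o(b_k^2)$ and, if $\nu<1$, $b_k^{2/(1-\nu)}=o(d_k)$.

In dimension at least three, for non-increasing $b_k$ and monotone $d_k/b_k$, averaged forms of the last two conditions are necessary for convergence on all such problems. In finite dimension they are also sufficient. For $b_k=(k+1)^{-\beta}$ and $d_k=(k+1)^{-\delta}$ with $\beta>0$ and $0<\delta\le1$, the exact range in every Hilbert space of dimension at least three is $2\beta<\delta<2\beta/(1-\nu)$. For monotone bifunctions it is $\beta<\delta<2\beta/(1-\nu)$.

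2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C33.

*Key words and phrases.* Viscosity method, equilibrium problem, subgradient extragradient algorithm, diminishing step size, Hölder-type condition.

## 1. Introduction.

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $g:H\times H\to\mathbb R$ vanishes on the diagonal. We study the equilibrium problem (EP)

$$\text{find } x^*\in C \text{ such that } g(x^*,y)\ge0\quad \forall y\in C,$$

and write $S$ for its solution set. Variational inequalities correspond to $g(x,y)=\langle F(x),y-x\rangle$.

Many methods for this problem descend from the extragradient method of Tran et al. [21],

$$\begin{cases}y_k=\operatorname{argmin}_{y\in C}\{b\,g(x_k,y)+\frac12\|y-x_k\|^2\},\\ x_{k+1}=\operatorname{argmin}_{y\in C}\{b\,g(y_k,y)+\frac12\|y-x_k\|^2\}.\end{cases}$$

Hieu [13] solved the second subproblem over a half-space and obtained strong convergence with a Halpern anchor. Shehu et al. [20] added inertia and self-adaptive step sizes.

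In 2025, Yajai et al. [23] introduced the modified viscosity type inertial subgradient extragradient algorithm (MVISE). It takes an extragradient step of size $b_k$ from the point

$$w_k=d_kG(x_k)+(1-d_k)\big(x_k+n_k(x_k-x_{k-1})\big),$$

where $G$ is a contraction. Their Theorem 3.6 gives strong convergence to the point $p=P_SG(p)$. It assumes a Lipschitz-type condition, and it requires $n_k\|x_k-x_{k-1}\|/d_k\to0$, which is a condition on the generated sequence. Its statement contains no lower bound on $b_k$, but its proof needs one to identify weak cluster points.

Diminishing step sizes require no knowledge of constants, and they remain meaningful without Lipschitz continuity. The convergence theorems for such steps that we know of ask for more than pseudomonotonicity. Hieu [14] assumes strong pseudomonotonicity, and [19, 24] assume paramonotonicity. The iterative regularization of Bakushinskii and Polyak [5] and Bruck [7],

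$$x_{k+1}=P_C\big((1-d_k)x_k-b_kF(x_k)\big),$$

assumes monotonicity and is classically used with $b_k^2=o(d_k)$ and $d_k=o(b_k)$. Its continuous version is studied in [9]. For Hölder continuous pseudomonotone operators, Dang and Lan [10] bound the residual of the extragradient method.

One can instead let the step sizes react to the iterates, through a self-adaptive rule [2] or a linesearch [11]. Those methods cover non-Lipschitz problems, and [11] covers nonmonotone ones. Our subject is step sizes fixed in advance.

In this work we leave MVISE unchanged and ask, as Halpern [12] did for his iteration, which parameter sequences make it converge on every problem. Theorem 3.5 extends [23, Theorem 3.6] to diminishing step sizes and Hölder-type bifunctions, with no condition on the generated sequence. Theorem 3.9 gives necessary conditions when $\dim H\ge3$, $b_k$ is non-increasing and $d_k/b_k$ is monotone. They match the sufficient conditions if $H$ is finite-dimensional or $d_k/b_k^2$ has a limit. In particular, the power laws of classical iterative regularization work for all monotone problems in our class but fail on a pseudomonotone problem in the plane.

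## 2. Preliminaries.

The bifunction $g$ is called:

(i) *monotone* on $C$ if $g(x,y)+g(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* on $C$ if $g(x,y)\ge0$ implies $g(y,x)\le0$ for all $x,y\in C$;

(iii) of *Hölder type of order* $\nu\in(0,1]$ if there are $c_1,c_2>0$ and $c_3\ge0$, with $c_3=0$ when $\nu=1$, such that for all $x,y,z\in H$,

$$g(x,z)-g(x,y)-g(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2+c_3\big(\|x-y\|^{1+\nu}+\|y-z\|^{1+\nu}\big);$$

(iv) of *Lipschitz type* if (iii) holds with $c_3=0$.

A bifunction of Lipschitz type is thus of Hölder type of every order. For $g(x,y)=\langle F(x),y-x\rangle$, the left side of (iii) equals $\langle F(x)-F(y),z-y\rangle$. If $F$ is $L$-Lipschitz, (iv) holds with $c_1=c_2=L/2$. If $F$ is $\nu$-Hölder with $\nu<1$, then (iii) holds with arbitrarily small $c_1,c_2$.

We write $P_Q$ and $N_Q$ for the metric projection and the normal cone of a closed convex set $Q$, and $\partial_2g(x,y)$ for the subdifferential of $g(x,\cdot)$ at $y$.

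**Lemma 2.1.** [6] *Let $f:H\to\mathbb R$ be convex and continuous, let $Q$ be nonempty, closed and convex, and let $b>0$. The minimizer $z$ of $bf+\frac12\|\cdot-w\|^2$ over $Q$ satisfies $w-z\in b\,\partial f(z)+N_Q(z)$ and*

$$\langle w-z,q-z\rangle\le b\,(f(q)-f(z))\quad\forall q\in Q.$$

For a real sequence $\{\gamma_k\}$ and a positive sequence $\{t_k\}$, we write $\gamma_k\prec t_k$ if for every $\eta>0$ there is $N$ such that

$$\sum_{k=j}^l\gamma_k\le\eta\Big(1+\sum_{k=j}^lt_k\Big)\quad\text{whenever } l\ge j\ge N.$$

This holds if $\limsup\gamma_k/t_k\le0$ or if $\sum|\gamma_k|<\infty$. The relation is transitive, and it is preserved by sums and positive multiples on the left. Conditions of this kind are familiar from stochastic approximation [16]. The next lemma is a variant of Xu's lemma [22].

**Lemma 2.2.** *Let $U_k,R_k\ge0$, and let $\{t_k\}$ be positive and bounded with $\sum t_k=\infty$. Suppose that $\gamma_k\prec t_k$ and*

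$$U_{k+1}\le U_k-R_k+\gamma_k\quad\text{for large }k.$$

*Suppose also that for each $\tau>0$ there is $c>0$ such that $R_k\ge ct_k$ for all large $k$ with $U_k\ge\tau$. Then $U_k\to0$.*

*Proof.* Fix $\tau$ and the corresponding $c$, and put $\eta=\min\{c/2,\ \tau/(1+\sup_k t_k)\}$. We consider only indices so large that all the hypotheses apply with this $\eta$.

If $U_k\ge\tau$ for all $k\ge j$, then $U_{l+1}\le U_j+\eta-\frac c2\sum_{k=j}^lt_k\to-\infty$, which is impossible. So for every large $l$ there is a last index $j\le l$ with $U_j<\tau$. Then

$$U_{l+1}\le U_j+\eta(1+t_j)+(\eta-c)\sum_{k=j+1}^lt_k\le2\tau.\qquad\square$$

## 3. Main results.

We first recall the algorithm of [23].

**Modified viscosity type inertial subgradient extragradient algorithm (MVISE)**

**Initialization.** Take $x_0,x_1\in H$, a number $r$ and sequences $\{n_k\},\{b_k\},\{d_k\}$. Set $k=1$.

**Step 1.** Compute

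$$w_k=d_kG(x_k)+(1-d_k)\big(x_k+n_k(x_k-x_{k-1})\big),$$

$$y_k=\operatorname{argmin}_{y\in C}\{b_kg(w_k,y)+\tfrac12\|y-w_k\|^2\}.$$

**Step 2.** Take $u_k\in\partial_2g(w_k,y_k)$ with $\zeta_k:=w_k-b_ku_k-y_k\in N_C(y_k)$. Put $\Gamma_k=\{y\in H:\langle\zeta_k,y-y_k\rangle\le0\}$ and compute

$$z_k=\operatorname{argmin}_{y\in\Gamma_k}\{b_kg(y_k,y)+\tfrac12\|y-w_k\|^2\}.$$

**Step 3.** Put $x_{k+1}=(1-r)w_k+rz_k$, increase $k$ by one and go to **Step 1**.

**Condition A** (the problem).

(A1) $g(x,\cdot)$ is convex and lower semicontinuous, hence continuous, on $H$ for each $x\in H$;

(A2) $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;

(A3) $G:H\to H$ is a contraction with constant $\kappa<1$;

(A4) $g$ is of Hölder type of order $\nu$;

(A5) $g$ is pseudomonotone on $C$ and $S\ne\emptyset$.

Put

$$e_k=b_k^{2/(1-\nu)}\ \text{ if }\nu<1,\qquad e_k=0\ \text{ if }\nu=1.$$

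**Condition B** (the parameters).

(i) $0\le n_k\le n_{k+1}$, $n:=\lim n_k<1$ and $0<r\le\dfrac{(1-n)^2}{1-n+2n^2}$;

(ii) $b_k>0$ and $2\max\{c_1,c_2\}\limsup b_k<1$;

(iii) $d_k\in(0,1)$, $d_k\to0$ and $\sum d_k=\infty$;

(iv) $e_k\prec d_k$.

The trade-off in (i) is the usual one for relaxed inertial methods [4]. It contains the range $n\le\frac13$, $r\le\frac12$. Condition (iv) implies $e_k\to0$, and hence $e_k/b_k\to0$.

Under Condition A we have the standard description

$$S=\{x\in C: g(q,x)\le0\ \ \forall q\in C\}.\tag{1}$$

One inclusion is (A5). For the other, let $x$ belong to the right side, let $q\in C$ and put $q_t=x+t(q-x)$ for $t\in(0,1)$. Convexity gives $0=g(q_t,q_t)\le t\,g(q_t,q)$, and (A2) gives $g(x,q)\ge0$ as $t\downarrow0$.

Thus $S$ is closed and convex, and $P_SG$ has a unique fixed point $p$. The vector $v=G(p)-p$ satisfies

$$\langle v,q-p\rangle\le0\quad\forall q\in S.\tag{2}$$

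We use the notation

$$\Delta_k=x_k-x_{k-1},\qquad D_k=\|w_k-y_k\|^2+\|y_k-z_k\|^2,\qquad R_k=\|\Delta_k\|^2+D_k.$$

The letters $M$ and $c$ denote positive constants, independent of $k$, that may change from line to line. Conditions A and B are assumed in Lemmas 3.1–3.4. In the first lemma the Hölder term is absorbed as in Nesterov [17].

**Lemma 3.1.** *There is $\sigma>0$ such that, for all large $k$ and all $q\in C$,*

$$\|z_k-q\|^2\le\|w_k-q\|^2-\sigma D_k+2b_kg(y_k,q)+Me_k.\tag{3}$$

*Proof.* Since $z_k\in\Gamma_k$,

$$\langle w_k-y_k,z_k-y_k\rangle\le b_k\langle u_k,z_k-y_k\rangle\le b_k\big(g(w_k,z_k)-g(w_k,y_k)\big).$$

Since $C\subset\Gamma_k$, Lemma 2.1 gives

$$\langle w_k-z_k,q-z_k\rangle\le b_k\big(g(y_k,q)-g(y_k,z_k)\big).$$

Twice the sum of the left sides is $D_k+\|z_k-q\|^2-\|w_k-q\|^2$. Therefore

$$\|z_k-q\|^2\le\|w_k-q\|^2-D_k+2b_kg(y_k,q)+2b_k\big(g(w_k,z_k)-g(w_k,y_k)-g(y_k,z_k)\big).$$

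By (ii), there is $\sigma>0$ with $2b_k\max\{c_1,c_2\}\le1-2\sigma$ for large $k$. Young's inequality gives $2b_kc_3t^{1+\nu}\le\sigma t^2+Me_k$ for all $t\ge0$. Now (A4) yields (3). □

The energy in the next lemma goes back to Alvarez and Attouch [1].

**Lemma 3.2.** *There are $m,\varepsilon>0$ such that*

$$V_k(q):=\|x_k-q\|^2-n_k\|x_{k-1}-q\|^2+m\|\Delta_k\|^2$$

*satisfies, for all large $k$ and all $q\in C$,*

$$c\big(\|x_k-q\|^2+\|\Delta_k\|^2\big)\le V_k(q)\le M\big(\|x_k-q\|^2+\|\Delta_k\|^2\big)\tag{4}$$

*and*

$$\begin{aligned}V_{k+1}(q)\le{}&V_k(q)-\varepsilon R_k+2rb_kg(y_k,q)+2d_k\langle G(x_k)-x_k,x_k-q\rangle\\&+Md_k^2\big(\|G(x_k)-x_k\|^2+\|x_k-q\|^2\big)+Me_k.\end{aligned}\tag{5}$$

*The constants do not depend on $q$.*

*Proof.* Put $\mu_0=(1-r+\sigma/4)/r$. By (i) we can choose $\mu$ with

$$\frac{n(1+n)}{(1-n)^2}<\mu<\mu_0.$$

Let $m=\mu(1-n)$. Then

$$V_k(q)=(1-n_k)\|x_k-q\|^2+2n_k\langle x_k-q,\Delta_k\rangle+(m-n_k)\|\Delta_k\|^2.$$

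The determinant of this quadratic form is $m(1-n_k)-n_k\ge\mu(1-n)^2-n>0$. This proves (4).

Step 3 gives

$$\|x_{k+1}-q\|^2=(1-r)\|w_k-q\|^2+r\|z_k-q\|^2-r(1-r)\|z_k-w_k\|^2.$$

Using (3), $\|z_k-w_k\|^2\le2D_k$ and $x_{k+1}-w_k=r(z_k-w_k)$, we obtain

$$\|x_{k+1}-q\|^2\le\|w_k-q\|^2-\mu_0\|x_{k+1}-w_k\|^2-\tfrac{r\sigma}2D_k+2rb_kg(y_k,q)+Me_k.\tag{6}$$

Write $w_k=x_k+n_k\Delta_k+\xi_k$, where $\xi_k=d_k(G(x_k)-x_k-n_k\Delta_k)$. Since $\mu<\mu_0$,

$$\begin{aligned}\mu_0\|x_{k+1}-w_k\|^2&\ge\mu\|\Delta_{k+1}-n_k\Delta_k\|^2-M\|\xi_k\|^2\\&\ge m\|\Delta_{k+1}\|^2-\mu n_k(1-n_k)\|\Delta_k\|^2-M\|\xi_k\|^2.\end{aligned}$$

Also,

$$\begin{aligned}\|w_k-q\|^2={}&(1+n_k)\|x_k-q\|^2-n_k\|x_{k-1}-q\|^2+n_k(1+n_k)\|\Delta_k\|^2\\&+2\langle\xi_k,x_k+n_k\Delta_k-q\rangle+\|\xi_k\|^2.\end{aligned}$$

Substituting both into (6) and using $n_{k+1}\ge n_k$, we get

$$\begin{aligned}V_{k+1}(q)\le{}&V_k(q)-\chi_k\|\Delta_k\|^2-\tfrac{r\sigma}2D_k+2rb_kg(y_k,q)+Me_k\\&+2\langle\xi_k,x_k+n_k\Delta_k-q\rangle+M\|\xi_k\|^2,\end{aligned}$$

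where

$$\chi_k=m-n_k(1+n_k)-\mu n_k(1-n_k)\to\chi:=\mu(1-n)^2-n(1+n)>0.$$

By Young's inequality and $d_k\to0$, for large $k$ the two terms containing $\xi_k$ add up to at most

$$2d_k\langle G(x_k)-x_k,x_k-q\rangle+\tfrac\chi2\|\Delta_k\|^2+Md_k^2\big(\|G(x_k)-x_k\|^2+\|x_k-q\|^2\big).$$

This proves (5). □

**Lemma 3.3.** *The sequences $\{x_k\},\{w_k\},\{y_k\},\{z_k\}$ are bounded, and*

$$\|x_k-y_k\|\le2\sqrt{R_k}+Md_k.\tag{7}$$

*With $V_k=V_k(p)$ and $a_k=\langle v,y_k-p\rangle$, we have for large $k$*

$$V_{k+1}\le(1-cd_k)V_k+\big(2d_ka_k-\tfrac\varepsilon4R_k\big)+M(d_k^2+e_k).\tag{8}$$

*Proof.* By (1), $g(y_k,p)\le0$. By (A3),

$$\langle G(x)-x,x-p\rangle\le-(1-\kappa)\|x-p\|^2+\langle v,x-p\rangle,\qquad\|G(x)-x\|\le\|v\|+2\|x-p\|.$$

So (4) and (5) give, for some $c\in(0,1)$ and all large $k$,

$$V_{k+1}\le(1-cd_k)V_k-\tfrac\varepsilon2R_k+2d_k\langle v,x_k-p\rangle+M(d_k^2+e_k).\tag{9}$$

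Since $2\langle v,x_k-p\rangle\le\frac c2V_k+M$, there is $M_1$ with

$$V_{k+1}\le(1-\tfrac c2d_k)V_k+M_1d_k+M_1e_k.$$

Thus $U_k=\max\{V_k-2M_1/c,0\}$ satisfies $U_{k+1}\le(1-\frac c2d_k)U_k+M_1e_k$. By (iv) and Lemma 2.2, $U_k\to0$. Hence $\{V_k\}$ and $\{x_k\}$ are bounded, and by (9) so is $\{R_k\}$.

The identity $w_k-x_k=d_k(G(x_k)-x_k)+(1-d_k)n_k\Delta_k$ now gives (7) and the boundedness of the other sequences. Finally, (7) implies $2d_k\langle v,x_k-y_k\rangle\le\frac\varepsilon4R_k+Md_k^2$, so (9) gives (8). □

**Lemma 3.4.** *If $R_k/b_k^2\to0$ and $y_k\rightharpoonup y$ along a subsequence, then $y\in S$.*

*Proof.* Clearly $y\in C$. Fix $q\in C$. By (3) and Lemma 3.3, there is a constant $M_q$ with

$$g(y_k,q)\ge-M_q\,\frac{\|z_k-w_k\|+e_k}{b_k}.$$

The right side tends to zero along the subsequence, so (A2) gives $g(y,q)\ge0$. □

**Theorem 3.5.** *Suppose that Conditions A and B hold, together with one of the following:*

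(a) *$d_k/b_k^2\to0$;*

(b) *$H$ is finite-dimensional and $d_k\prec b_k^2$;*

(c) *$g$ is monotone on $C$, and $d_k/b_k$ is non-increasing and tends to $0$.*

*Then the sequence $\{x_k\}$ generated by MVISE converges strongly to $p=P_SG(p)$.*

*Proof.* Put $\gamma_k=2d_ka_k-\frac\varepsilon4R_k$. It suffices to prove

$$\gamma_k\prec d_k.\tag{10}$$

Indeed, (8), (iv) and Lemma 2.2 then give $V_k\to0$, and $x_k\to p$ by (4).

*Case (a).* We show that $\limsup\gamma_k/d_k\le0$. Otherwise $\gamma_k\ge\eta d_k$ along a subsequence, for some $\eta>0$. Along it, $a_k\ge\eta/2$ and $R_k=O(d_k)=o(b_k^2)$. By Lemma 3.4, a further subsequence of $\{y_k\}$ converges weakly to some $y\in S$. Then $\langle v,y-p\rangle\ge\eta/2$, which contradicts (2).

*Case (b).* Let $S_0$ be the intersection of $S$ with a closed ball containing $p$ and all $y_k$. Put $U_k=\min_{q\in S_0}V_k(q)$. By (1) and (5),

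$$U_{k+1}\le U_k-\varepsilon R_k+M(d_k+e_k)\tag{11}$$

for large $k$. We apply Lemma 2.2 with $t_k=b_k^2$. We have $d_k+e_k\prec b_k^2$, and this forces $\sum b_k^2=\infty$.

Suppose that the last hypothesis of that lemma fails. Then $U_k\ge\tau>0$ and $R_k/b_k^2\to0$ along a subsequence. By compactness and Lemma 3.4 we may assume that $y_k\to y\in S_0$ along it. Then $\Delta_k\to0$, and $x_k\to y$ by (7). Hence $U_k\le V_k(y)\to0$, a contradiction.

So $U_k\to0$, and $R_k\to0$ by (11). From (4) and (7) we get $\operatorname{dist}(y_k,S)\to0$. By (2), $a_k\le\|v\|\operatorname{dist}(y_k,S)$, and (10) follows.

*Case (c).* We use an ergodic argument in the manner of Bruck [8]. Fix $\eta>0$. We claim that there are $K>0$ and $N$ with

$$\sum_{k=j}^lb_k(a_k-\eta)\le K\quad\text{whenever }l\ge j\ge N.\tag{12}$$

Otherwise there are finite intervals of integers $J_i\subset[i,\infty)$ with $\sum_{J_i}b_k(a_k-\eta)>i$. Since $\{a_k\}$ is bounded, $T_i:=\sum_{J_i}b_k\to\infty$. The averages $\bar y_i=T_i^{-1}\sum_{J_i}b_ky_k$ satisfy $\langle v,\bar y_i-p\rangle\ge\eta$.

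For $q\in C$, convexity, monotonicity and (5) give

$$2rT_i\,g(q,\bar y_i)\le-2r\sum_{J_i}b_kg(y_k,q)\le M_q\Big(1+\sum_{J_i}(d_k+e_k)\Big)=o(T_i),$$

because $d_k+e_k\prec b_k$. By (A1) and (1), every weak cluster point of $\{\bar y_i\}$ lies in $S$. This contradicts (2) and proves (12).

Since $d_k/b_k$ is non-increasing, summation by parts turns (12) into

$$\sum_{k=j}^ld_k(a_k-\eta)\le K\,d_j/b_j.$$

The right side is at most $\eta$ for large $j$. Hence $d_ka_k\prec d_k$, and (10) follows. □

We turn to necessity. Fix $H$, $\nu$ and $r\in(0,1]$. Let $\{b_k\}$ be positive and bounded, and let $\{d_k\}$ satisfy (iii). Call the pair $(b_k,d_k)$ *acceptable* if MVISE converges strongly to $p$ for all problems satisfying Condition A and (ii), all inertial sequences satisfying (i), and all starting points. Call it *acceptable for monotone problems* if this holds whenever $g$ is also monotone on $C$.

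In the next three lemmas, $\dim H\ge3$, $n_k=0$, $G$ is constant and $g(x,y)=\langle F(x),y-x\rangle$ with $F$ continuous. Each example lives in a subspace $H_0$ of dimension at most three. To extend it to $H$, replace $F$ by $F\circ P_{H_0}$ and $C$ by $C+H_0^\perp$. Then (A2) holds, and neither $p$ nor the iterates started in $H_0$ change.

**Lemma 3.6.** *If the pair is acceptable for monotone problems, then $\inf d_k/b_k=0$.*

*Proof.* Take $C=H_0=\mathbb R$, $G\equiv1$ and $F(x)=\omega x$, where $0<\omega\sup b_k<1$. Then $p=0$ and

$$x_{k+1}=\big(1-r\omega b_k(1-\omega b_k)\big)\big((1-d_k)x_k+d_k\big).$$

If $b_k=O(d_k)$ and $x_k\to0$, then $x_{k+1}-x_k=d_k(1+o(1))$. This contradicts $\sum d_k=\infty$. □

The extragradient step damps a rotation only at the rate $b_k^2$, a fact also exploited in [15]. Pseudomonotonicity allows the rotation to slow down on the side facing the anchor, so that on average the anchor pushes the iterates away from the solution. We measure this effect with a corrector from the method of averaging [18].

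**Lemma 3.7.** *If the pair is acceptable and $d_k/b_k$ is non-increasing with limit $0$, then $d_k\prec b_k^2$.*

*Proof.* Let $C=H_0$ be the complex plane and let $G\equiv1$. For $x=\rho e^{i\varphi}$ put

$$F_0(x)=\frac{ix}{2+\cos\varphi},\qquad F_0(0)=0,\qquad F=\omega F_0,$$

with a small $\omega>0$ to be chosen. The map $F_0$ is positively homogeneous and smooth away from $0$, so it is Lipschitz. The sign of $g(x,y)$ is that of the antisymmetric form $\langle ix,y\rangle$, so $g$ is pseudomonotone. The only solution is $p=0$.

Put $s_k=r\omega b_k$ and $\lambda_k=d_k/s_k$. Then $\lambda_k$ is non-increasing and tends to $0$. The algorithm reads

$$w_k=(1-d_k)x_k+d_k,\qquad x_{k+1}=w_k-s_kF_0\big(w_k-\tfrac{s_k}rF_0(w_k)\big).$$

For $w_k\ne0$ it follows that

$$x_{k+1}=w_k\Big(1-\frac{is_k}{2+\cos(\arg w_k)}+O(s_k^2)\Big).\tag{13}$$

In this proof $\sup s_k$ is small, and $M$ and the constants in $O(\cdot)$ depend only on $r$.

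Let $h(\varphi)=\frac74\sin\varphi+\frac14\sin2\varphi$. Then

$$|h|\le2,\qquad h'(\varphi)=(2+\cos\varphi)\big(\cos\varphi-\tfrac14\big).$$

Write $x_k=\rho_ke^{i\varphi_k}$. For a constant $K\ge4$ define

$$\Lambda_k=\rho_k+\lambda_k\big(h(\varphi_k)-K\big).$$

Suppose that $\Lambda_k\ge0$ and $d_k\le\frac14$. Then $\rho_k\ge K\lambda_k/2$, that is, $d_k/\rho_k\le2s_k/K$. Consequently

$$|w_k|\ge(1-d_k)\rho_k+d_k\cos\varphi_k>0,\qquad\arg w_k=\varphi_k+O(s_k/K).$$

With (13), this gives

$$\rho_{k+1}\ge(1-d_k-Ms_k^2)\rho_k+d_k\cos\varphi_k-Ms_k^2d_k,$$

$$\varphi_{k+1}=\varphi_k-\frac{s_k}{2+\cos\varphi_k}+O\big(s_k^2+s_k/K\big)\pmod{2\pi}.$$

By Taylor's formula and $\lambda_ks_k=d_k$,

$$\lambda_k\big(h(\varphi_{k+1})-h(\varphi_k)\big)=-d_k\big(\cos\varphi_k-\tfrac14\big)+d_k\,O(s_k+1/K).$$

Since $h-K<0$ and $\lambda_{k+1}\le\lambda_k$, we have $\Lambda_{k+1}\ge\rho_{k+1}+\lambda_k(h(\varphi_{k+1})-K)$. The terms $d_k\cos\varphi_k$ cancel in this lower bound. Using also $\rho_k\le\Lambda_k+2K\lambda_k$, we obtain

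$$\Lambda_{k+1}\ge(1-d_k-Ms_k^2)\Lambda_k+d_k\Big(\frac14-\frac MK-MKs_k-2K\lambda_k\Big).$$

We now fix the constants in order.

1. Choose $K$ with $M/K\le\frac1{24}$.
2. Choose $\omega$ so small that (ii) holds, $MKs_k\le\frac1{24}$ and $Ms_k^2\le\min\{\frac14,b_k^2\}$ for all $k$.
3. Choose $N$ such that $2K\lambda_k\le\frac1{24}$ and $d_k\le\frac14$ for $k\ge N$.

By (13), $\rho_{k+1}\ge\frac34((1-d_k)\rho_k-d_k)$ for every $k$. So $\Lambda_N\ge0$ if $|x_1|$ is large enough. By induction, for all $k\ge N$,

$$\Lambda_k\ge0\quad\text{and}\quad\Lambda_{k+1}\ge\Lambda_k-(d_k+b_k^2)\Lambda_k+d_k/8.\tag{14}$$

The pair is acceptable, so $\Lambda_k\le\rho_k\to0$. Given $\eta\in(0,\frac1{16}]$, take $j\ge N$ so large that $\Lambda_k\le\eta$ for $k\ge j$. Summing (14) gives

$$\sum_{k=j}^ld_k\le16\eta\Big(1+\sum_{k=j}^lb_k^2\Big).\qquad\square$$

When $\nu<1$, the iterates can oscillate around $S$ at distance $b_k^{1/(1-\nu)}$, and this oscillation can transport them along $S$. A similar drift is known for gradient descent at the edge of stability [3].

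**Lemma 3.8.** *If $\{b_k\}$ is non-increasing and the pair is acceptable for monotone problems, then $e_k\prec d_k$.*

*Proof.* We may assume $\nu<1$. Let $H_0$ consist of the pairs $(t,Z)$ with $t$ real and $Z$ complex. Take $C=\{|t|\le1\}$ and $G\equiv0$. With $\phi=\nu/2$ and $\hat t=P_{[-1,1]}t$, define $f(0)=0$ and

$$f(Z)=e^{i\phi}Z|Z|^{\nu-1},\qquad F(t,Z)=\Big(\frac\nu8(\hat t-1)\min\{|Z|,1\}^{1+\nu},\ f(Z)\Big).$$

The first component of $F$ is bounded and Lipschitz, and $f$ is $\nu$-Hölder. So $F$ is $\nu$-Hölder, and (A4) and (ii) hold.

We check monotonicity. The derivative of $Z|Z|^{\nu-1}$ is symmetric, with eigenvalues $\nu|Z|^{\nu-1}$ and $|Z|^{\nu-1}$. Also $|e^{i\phi}-1|\le\nu/2$. For $|t|<1$ and $0<|Z|<1$, the quadratic form of $F'$ at a direction $(\alpha,\xi)$ is therefore at least

$$\frac\nu8|Z|^{1+\nu}\alpha^2-\frac\nu2|Z|^\nu|\alpha||\xi|+\frac\nu2|Z|^{\nu-1}|\xi|^2=\frac\nu8|Z|^{\nu-1}\big(|Z||\alpha|-2|\xi|\big)^2\ge0.$$

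For $|Z|>1$ there is no mixed term, and the form is again nonnegative. Integrate along segments in the interior of $C$ that avoid $Z=0$ and meet $|Z|=1$ finitely often. Their endpoints are dense in $C\times C$, so by continuity $F$ is monotone on $C$. The solution set is $[-1,1]\times\{0\}$, and $p=0$.

The projections onto $C$ and $\Gamma_k$ leave the complex coordinate unchanged. Put $\tau_k=b_k^{1/(1-\nu)}$, so that $b_kf(\tau_kW)=\tau_kf(W)$. If $\tau_kW_k$ is the complex coordinate of $w_k$, then those of $y_k$ and $x_{k+1}$ are

$$\tau_k\big(W_k-f(W_k)\big)\quad\text{and}\quad\tau_k\Psi(W_k),\qquad\text{where }\Psi(W)=W-rf\big(W-f(W)\big).$$

We claim that $\Psi(W)\ne0$ for $W\ne0$. Since $f$ commutes with rotations, we may take $W>0$. Put $Y=W-e^{i\phi}W^\nu$. If $W=rf(Y)$, then $Y=|Y|e^{-i\phi}$. Comparing imaginary and real parts gives $|Y|=W^\nu$ and $W^{1-\nu}=2\cos\phi>1$. So $W>1$, whereas $W=r|Y|^\nu\le W^{\nu^2}$. This contradiction proves the claim.

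The ratio $|\Psi(W)|/|W|^{\nu^2}$ tends to $r$ as $W\to0$ and to $\infty$ as $|W|\to\infty$. Hence it is bounded below by a positive constant. Since $\tau_{k+1}\le\tau_k$ and $\sup d_k<1$,

$$|W_{k+1}|=(1-d_{k+1})\frac{\tau_k}{\tau_{k+1}}|\Psi(W_k)|\ge c|W_k|^{\nu^2}.$$

Start with $W_1\ne0$. Then $|W_k|\ge\min\{|W_1|,c^{1/(1-\nu^2)}\}$ for all $k$. As $|W-f(W)|\ge|W|^\nu\sin\phi$, the complex coordinate of $y_k$ has modulus at least a positive constant times $\tau_k$.

By hypothesis $x_k\to0$, so $w_k\to0$ and $y_k\to0$. For large $k$ the constraint is inactive and $\Gamma_k$ is the whole space. Since $b_k\tau_k^{1+\nu}=e_k$, the real coordinate $t_k$ of $x_k$ then satisfies

$$t_{k+1}\ge(1-d_k)t_k+ce_k.$$

Thus $c\sum_{k=j}^le_k\le t_{l+1}-t_j+\sum_{k=j}^ld_kt_k$ for large $j$. Since $t_k\to0$, this gives $e_k\prec d_k$. □

**Theorem 3.9.** *Let $\dim H\ge3$, $\nu\in(0,1]$ and $r\in(0,1]$. Suppose that $\{d_k\}$ satisfies (iii), $\{b_k\}$ is positive and non-increasing, and $\{d_k/b_k\}$ is monotone.*

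1. *The pair is acceptable for monotone problems if and only if $e_k\prec d_k$ and $d_k/b_k\to0$.*
2. *If the pair is acceptable, then*
$$e_k\prec d_k\prec b_k^2.\tag{15}$$
3. *If $H$ is finite-dimensional, or if $d_k/b_k^2$ has a limit in $[0,\infty]$, then the pair is acceptable if and only if (15) holds.*

*Proof.* Necessity in part 1 follows from Lemmas 3.6 and 3.8, and sufficiency is Theorem 3.5(c). Part 2 follows from part 1 and Lemma 3.7.

For part 3, assume (15). In finite dimension apply Theorem 3.5(b). If $d_k/b_k^2$ has a limit, then $d_k\prec b_k^2$ and $\sum d_k=\infty$ force the limit to be $0$, and Theorem 3.5(a) applies. □

**Corollary 3.10.** *Let $\dim H\ge3$, $b_k=(k+1)^{-\beta}$ and $d_k=(k+1)^{-\delta}$, where $\beta>0$ and $0<\delta\le1$. The pair is acceptable if and only if*

$$2\beta<\delta<\frac{2\beta}{1-\nu}.$$

*It is acceptable for monotone problems if and only if*

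$$\beta<\delta<\frac{2\beta}{1-\nu}.$$

*For $\nu=1$ the upper bound is omitted.*

*Proof.* If $\gamma_k$ and $t_k$ are powers of $k+1$ and $\sum t_k=\infty$, then $\gamma_k\prec t_k$ is equivalent to $\gamma_k/t_k\to0$. Apply Theorem 3.9. □

**Remark 3.11.** (i) If $\nu=1$ and $\inf b_k>0$, then (iv) and (a) hold automatically. So Theorem 3.5 contains [23, Theorem 3.6], read with this lower bound. It requires neither $n_k\|\Delta_k\|/d_k\to0$ nor monotonicity of $\{d_k\}$. Corollary 3.10 shows that the statement in [23] does need a restriction on small step sizes.

(ii) The single choice

$$b_k=\frac1{\sqrt{k+1}},\qquad d_k=\frac1{(k+1)\log(k+2)}$$

satisfies (ii)–(iv) and (a) for every $\nu\in(0,1]$ and all constants $c_1,c_2,c_3$. By Corollary 3.10, no pair of pure powers is acceptable for all $\nu$ at once.

## 4. Data classification problem.

In [23] an extreme learning machine is trained by least squares, with step sizes computed from the largest eigenvalue of $L^TL$, where $L$ is the hidden layer matrix. Consider, more generally, the loss

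$$\Phi(x)=\frac1{1+\nu}\sum_{j}\big|(Lx-T)_j\big|^{1+\nu},\qquad0<\nu\le1,$$

where $T$ is the vector of targets. For $\nu<1$ it penalizes large errors less heavily than least squares, and its gradient need not be Lipschitz.

**Corollary 4.1.** *Let $C=H=\mathbb R^N$, $g(x,y)=\langle\nabla\Phi(x),y-x\rangle$ and $G(x)=\kappa x$ with $0\le\kappa<1$. Take $b_k=(k+1)^{-1/2}$ and $d_k=(k+1)^{-1}$, and let (i) hold. Then, for all $L$, $T$ and $\nu$, MVISE converges to the minimizer of $\Phi$ of least norm.*

*Proof.* The gradient $\nabla\Phi$ is monotone and $\nu$-Hölder. Minimizers exist because $\Phi$ is invariant under translations in $\ker L$ and coercive on $(\ker L)^\perp$. The sequence $\{e_k\}$ is summable and $d_k/b_k$ decreases to $0$, so Theorem 3.5(c) applies. By (2), the limit satisfies $\langle p,q-p\rangle\ge0$ for all $q\in S$, that is, $p=P_S0$. □

This is a convergence guarantee only. We report no numerical experiments and make no claim about speed or classification accuracy.

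## 5. Conclusion.

With suitably matched step sizes and viscosity weights fixed in advance, MVISE converges strongly on the Hölder-type pseudomonotone problems of Condition A. In dimension at least three, for non-increasing $b_k$ and monotone $d_k/b_k$, the relations $e_k\prec d_k\prec b_k^2$ are necessary. They are sufficient in finite dimension, and in every Hilbert space when $d_k/b_k^2$ has a limit. For monotone problems the upper relation is replaced by $d_k=o(b_k)$.

Two questions are not settled here. One is whether $d_k\prec b_k^2$ can replace $d_k=o(b_k^2)$ in infinite dimension. The other is whether it remains necessary when $d_k/b_k$ is not monotone.
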